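\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\oZ}{\overline{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\med}{med}

\title{A square-root law for Adaptive Biasing Potential methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the Adaptive Biasing Potential (ABP) method accelerates a metastable diffusion. The process considered is the self-interacting one: a single trajectory, biased by its own reweighted past, with no mean-field or adiabatic approximation.

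We first prove finite-time error bounds for every smooth potential on the torus. Up to polynomial factors, the method never needs more than the relaxation time of the unbiased dynamics, however poor the reaction coordinate. With a narrow kernel it needs at most $R_\perp e^{\beta H/2}$, where $H$ is the critical depth of the free energy and $R_\perp$ is the Poincar\'e constant at fixed reaction coordinate.

We then show that the exponent $H/2$ is exact when there are no hidden barriers, the initial bias is flat and the deposition rate is polynomially small. In this regime we also obtain the counterpart of the Eyring--Kramers law. The exit time from a well is asymptotically Rayleigh distributed, and its scale is an explicit multiple of the square root of the Kramers time.

The main argument is an estimate for the variation of the solution of a Poisson equation with the bias, which does not involve the global spectral gap.
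\end{abstract}

\section{Introduction}

Let $V$ be a smooth function on $\T^d=(\mathbb R/\mathbb Z)^d$ and let $\beta\ge1$. Averages under the Gibbs distribution $\mu=\mu_\beta\propto e^{-\beta V(x)}dx$ are commonly estimated by time averages along
\begin{equation}\label{eq:OL}
dX^0_t=-\nabla V(X^0_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t .
\end{equation}
This process takes a time of order $e^{\beta H}$ to leave a well of depth $H$. Adaptive biasing methods are meant to shorten that time.

Write $x=(z,y)\in\T^m\times\T^{d-m}$ and take $\xi(x)=z$ as the reaction coordinate. The ABP method of \cite{Dickson,Marsili}, in the form studied by Bena\"im and Br\'ehier \cite{BB16}, is
\begin{equation}\label{eq:ABP}
\begin{cases}
dX_t=-\nabla(V-A_t\circ\xi)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\\[3pt]
\omu_t=\dfrac{n\,\omu_0+\int_0^t e^{-\beta A_r(\xi(X_r))}\delta_{X_r}\,dr}{n+\int_0^t e^{-\beta A_r(\xi(X_r))}\,dr},\\[9pt]
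e^{-\beta A_t(z)}=\int K(z,\xi(x))\,\omu_t(dx).
\end{cases}
\end{equation}
The kernel $K$ is smooth and positive, with $\int K(z,\zeta)\,dz=1$. The number $n\ge1$ is the weight of the initial guess $\omu_0$. It equals $1$ in \cite{BB16}, and $1/n$ corresponds to the deposition parameter of self-healing umbrella sampling in \cite{SHUS}.

It is proved in \cite{BB16} that $\omu_t\to\mu_\beta$ almost surely, and the question of efficiency is left open there. The asymptotic variance is computed in \cite{BB19}, but it describes the process only once the bias has converged. Convergence rates are known for mean-field versions of adaptive methods \cite{LRS,LLM,Blassel}, and for non-adaptive umbrella sampling \cite{Lee}. For a single trajectory, the closest results are those of Fort, Jourdain, Kuhn, Leli\`evre and Stoltz \cite{WL}; see also \cite{Partial}. On a three-state chain with unbiased exit time of order $1/\varepsilon$, they show that the Wang--Landau algorithm with $j$-th step size $\gamma_\star/j$ exits in a time of order $\varepsilon^{-1/(1+\gamma_\star)}$. In \cite{SHUS}, self-healing umbrella sampling is related to such step sizes, and its exit times are studied numerically. Together these papers suggest that the Arrhenius exponent is reduced but does not vanish. We prove this for \eqref{eq:ABP}, in any dimension, and identify the exponent, the prefactor and the limit law.

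\medskip
The free energy $A_\star$ is defined by requiring $e^{-\beta A_\star(z)}dz$ to be the image of $\mu_\beta$ under $\xi$. The \emph{critical depth} $\mathsf H(G)$ of a continuous function $G$ is the infimum of the $H$ such that any two points $z,z'$ are joined by a path on which $G\le G(z)+G(z')-\min G+H$. Let $R_0\ge1$ be a Poincar\'e constant of $\mu_\beta$, so that $\Var_\mu f\le R_0\,\mu(|\nabla f|^2)$. Let $R_\perp\ge1$ be a common Poincar\'e constant of the conditional distributions $\mu_\beta(\cdot\,|\,\xi=z)$. Set $L=\|\nabla V\|_\infty$, and denote by $|\cdot|_1$ the $\ell^1$ distance on $\T^m$.

\begin{theorem}\label{th:main}
There is $C=C(m)$ with the following property. Let $T\ge1$, $\delta\in(0,1)$, and let $N$ be an integer such that
\[
N\ge\max\Bigl\{2,\ d,\ \beta,\ \beta L,\ \log(T/\delta),\ \|\nabla_z\log K\|_\infty,\ \max_zK(z,z)^{-1}\Bigr\}.
\]
For any $n\ge1$, any initial condition $(X_0,\omu_0)$ and any Borel function $|\ph|\le1$, with probability at least $1-\delta$,
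\begin{equation}\label{eq:never}
|\omu_T(\ph)-\mu_\beta(\ph)|\le N^C\Bigl(\sqrt{\frac{R_0}{T}}+\frac nT\Bigr).
\end{equation}
If moreover
\begin{equation}\label{eq:loc}
K(z,\zeta)\le N e^{-(\beta L+1)|z-\zeta|_1}\qquad\text{for all }z,\zeta,
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:sqrt}
|\omu_T(\ph)-\mu_\beta(\ph)|\le N^C\Bigl(\sqrt{\frac{R_\perp}{T}}+\frac{(n+R_\perp)\,e^{\beta\mathsf H(A_\star)/2}}{T}\Bigr).
\end{equation}
\end{theorem}

The rate $\sqrt{R_0/T}$ is the one given by the spectral gap of \eqref{eq:OL}. So \eqref{eq:never} says that adaptation costs at most a polynomial factor. The bound \eqref{eq:sqrt} says that free energy barriers are halved.

To show that this is sharp, we fix $V$ and let $\beta\to\infty$ under the following assumptions.
\begin{itemize}
\item[(A1)] $V$ is a Morse function whose critical points have distinct values. There are \emph{no hidden barriers}: every nonempty set $\{y:V(z,y)\le E\}$ is connected.
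\item[(A2)] $K$ is the periodized Gaussian kernel of variance $\varepsilon^2$, where $\beta^{-a}\le\varepsilon=o(1/\beta)$ for some $a$. The measure $\omu_0$ is uniform, so that $A_0=0$, and $n=\beta^b$.
\end{itemize}
Let $F(z)=\min_yV(z,y)$. Let $O\subset\T^m$ be open with smooth nonempty boundary. Let $x_0=(z_0,y_0)$ satisfy $z_0\in O$ and $V(x_0)=F(z_0)$, and normalize this value to $0$. For $E>0$, let $\Omega(E)$ be the component of $\{F<E\}$ containing $z_0$. We say that $(O,x_0)$ is a \emph{well of depth $H>0$} if
\begin{itemize}
\item $H$ is the largest $E$ such that $\Omega(E)\subset O$;
\item $F\ge0$ on $\Omega:=\Omega(H)$, and all local minima of $F$ in $O$ belong to $\Omega$.
\end{itemize}
We take $X_0=x_0$ and set $\tau=\inf\{t:\xi(X_t)\notin O\}$.

If $\overline\Omega\subset O$, then $V$ has a saddle point $x_*$ at level $H$ (see Section~\ref{sec:FE}). Let $-\lambda_*$ be the negative eigenvalue of $\nabla^2V(x_*)$. The Eyring--Kramers rate of the unbiased dynamics \cite{BEGK} is
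\[
k_\beta=\frac{\lambda_*}{2\pi}\sqrt{\frac{\det\nabla^2V(x_0)}{|\det\nabla^2V(x_*)|}}\;e^{-\beta H}.
\]

\begin{theorem}\label{th:exit}
There are $b_0$ and $C$, depending only on $d$ and $a$, such that the following holds under {\rm(A1)--(A2)}, for $b\ge b_0$ and any well of depth $H$.
\begin{enumerate}
\item[\rm(i)] With probability tending to $1$,
\[
\beta^{-C}\sqrt n\,e^{\beta H/2}\le\tau\le\beta^{C}\sqrt n\,e^{\beta H/2}.
\]
\item[\rm(ii)] Assume that $\overline\Omega\subset O$ and that $z_0$ is the only local minimum of $F$ in $O$. Let $\Lambda$ be the Lebesgue measure of $\{z\in\Omega:F(z)<H/2\}$. Then, for all $\gamma\ge0$,
\[
\P\Bigl(\tau>\gamma\,\Lambda\sqrt{n/k_\beta}\Bigr)\underset{\beta\to\infty}{\longrightarrow}e^{-\gamma^2/2}.
\]
\end{enumerate}
\end{theorem}

The two theorems together locate the time at which the estimator becomes correct.

\begin{corollary}\label{cor}
Assume {\rm(A1)--(A2)} with $b\ge b_0$. Let $H_\star=\mathsf H(F)$ and $t=e^{\gamma\beta}$, with $\gamma>0$. If $\gamma>H_\star/2$, then $\omu_t(\ph)-\mu_\beta(\ph)\to0$ in probability, for every starting point and every bounded $\ph$. If $\gamma<H_\star/2$, there are a starting point and a set $D$ such that $\omu_t(D)\to1$ in probability while $\mu_\beta(D)\to0$.
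\end{corollary}

Under (A1), the relaxation time of \eqref{eq:OL} is $e^{\beta H_\star+o(\beta)}$ by \cite{HKS}. The acceleration is therefore exactly quadratic. Note that Theorem~\ref{th:main} includes the case $n=1$, whereas the lower bounds are proved only for $n\ge\beta^{b_0}$. When there are hidden barriers we prove upper bounds only.

Section~\ref{sec:FE} explains the mechanism and collects some facts on the energy landscape. Theorem~\ref{th:main} is proved in Section~\ref{sec:main}. Theorem~\ref{th:exit} and Corollary~\ref{cor} are proved in Section~\ref{sec:exit}.

\section{Free energy and flooding of a well}\label{sec:FE}

Let $\nu_t$ and $Z_t$ be the numerator and the denominator of $\omu_t$ in \eqref{eq:ABP}, and set
\[
\nu_{s,t}=\nu_t-\nu_s,\qquad \rho_t(z)=\int K(z,\xi(x))\,\nu_t(dx)=Z_t\,e^{-\beta A_t(z)} .
\]
Both $Z_t$ and $\rho_t(z)$ increase with $t$. As observed in \cite{BB16}, when $Z$ is used as the clock, the dynamics with frozen bias has invariant distribution $\mu_\beta$, whatever the bias.

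This gives a heuristic explanation of Theorem~\ref{th:exit}, which is not used in the proofs. Before the exit, $\nu_{0,t}$ is nearly proportional to $\mu_\beta$ in the well. So $\rho_t$ is about $n+Z_te^{-\beta F}$, and the well is flooded up to the level $\beta^{-1}\log(Z_t/n)$. The saddle stays dry, and there $e^{\beta A_t}\approx Z_t/n$. In the new clock the exit rate is thus $k_\beta Z/n$; this is the principle of hyperdynamics \cite{Voter,TP}. The survival probability is then $\exp(-k_\beta Z^2/2n)$, so the exit occurs when the well is flooded to half its depth. Finally, $dt/dZ$ is the volume of the flooded region.

The exit happens while the frozen dynamics is still metastable. For this reason the separation of time scales behind the ODE method of \cite{BLR,BB16} is not available, and we replace it with local estimates.

We now record four consequences of (A1).

\smallskip\noindent(F1) Since $V$ is Lipschitz, $e^{-\beta A_\star}$ and $e^{-\beta(F-\min F)}$ agree up to factors $\beta^{\pm C}$. In particular $\mathsf H(A_\star)\to\mathsf H(F)$.

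\smallskip\noindent(F2) The map $\xi$ sends $\{V<E\}$ onto $\{F<E\}$. It is open with connected fibres, so it induces a bijection between components. Local minima of $F$ are projections of local minima of $V$, so there are finitely many. Each set $\{F\le E\}=\xi(\{V\le E\})$ has finitely many components, and so each of them contains a local minimum of $F$. Level sets of $F$ are Lebesgue null. Indeed, $\nabla F=0$ almost everywhere on a level set, and a point where $\nabla F=0$ is the projection of a critical point of $V$.

\smallskip\noindent(F3) We may take $R_\perp\le\beta^C$, by the path argument of \cite{HKS}. Cut a fibre into cubes of side about $1/\beta$. Each cube is linked to a cube containing a minimum of $V(z,\cdot)$ through cubes of comparable or larger mass. Summing the Poincar\'e inequalities on consecutive pairs of cubes gives the bound.

\smallskip\noindent(F4) Suppose that $\overline\Omega\subset O$, and let $\widehat\Omega$ be the component of $\{V<H\}$ containing $x_0$. By maximality of $H$, the component of $\{V\le H\}$ containing $x_0$ meets $\xi^{-1}(\partial O)$, so it is larger than the closure of $\widehat\Omega$. By the Morse lemma, $\widehat\Omega$ touches another component of $\{V<H\}$ at a critical point $x_*$ of index one. This is the only critical point at level $H$. By (F2), $\xi(x_*)$ lies in the closures of two components of $\{F<H\}$. Hence $F(\xi(x_*))=H$.

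\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We write $P\lesssim Q$ for $P\le N^CQ$, where $C$ depends only on $m$ and may change from line to line. We write $P\asymp Q$ if $P\lesssim Q\lesssim P$. All times are at most $T$. Measures are identified with their densities, and functions of $z$ are also viewed as functions of $x$.

\subsection{Properties of the ABP dynamics}

For well-posedness of \eqref{eq:ABP} we refer to \cite{BB16,BB19}. The first lemma says that the total amount of adaptation is only logarithmic in time. Set $\eta_t=\|\partial_t\log\rho_t\|_\infty$.

\begin{lemma}\label{lem:budget}
On every trajectory, $e^{-N\sqrt m}\le e^{-\beta A_t}\lesssim1$ and $|\beta\nabla A_t|\le N$. Moreover
\[
|\beta\partial_tA_t|\le\eta_t,\qquad|\beta\nabla\partial_tA_t|\le2N\eta_t,\qquad\int_0^T\eta_t\,dt\lesssim1,\qquad Z_t-n\lesssim t\lesssim Z_t .
\]
\end{lemma}

\begin{proof}
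The function $K(\cdot,\zeta)$ has integral $1$ and its logarithm is $N$-Lipschitz. Hence $e^{-N\sqrt m}\le K\lesssim1$. This gives the bounds on $A_t$ and $\nabla A_t$, and $Z_t-n\lesssim t$. The function
\begin{equation}\label{eq:chi}
\chi_t(z):=\partial_t\log\rho_t(z)=\frac{K(z,\xi(X_t))\,\rho_t(\xi(X_t))}{Z_t\,\rho_t(z)}
\end{equation}
is positive and its logarithm is $2N$-Lipschitz. Thus $\eta_t\lesssim\int\chi_t\,dz$, and
\[
\int_0^T\eta_t\,dt\lesssim\int\log(\rho_T/\rho_0)\,dz\lesssim1.
\]
Since $Z_t=\int\rho_t\,dz$, we have $0\le Z_t'/Z_t\le\eta_t$. The bounds on $\beta\partial_tA_t=Z_t'/Z_t-\chi_t$ follow. Finally, $\eta_r\ge\chi_r(\xi(X_r))\ge1/(NZ_t)$ for $r\le t$. Integrating in $r$ gives $t\lesssim Z_t$.
\end{proof}

\subsection{Change of variables and the Poisson equation}

Let $c_t$ be a fixed multiple of $e^{\beta A_t}\mu$. The generator of $X$ at time $t$ is $(\beta c_t)^{-1}\dv(c_t\nabla\,\cdot)$. Let $u_t$ solve $-\dv(c_t\nabla u_t)=g\,c_te^{-\beta A_t}$ for a fixed smooth $g$, and note that the right-hand side does not depend on $t$. By elliptic regularity, $t\mapsto u_t$ is $\mathcal C^1$ with values in $\mathcal C^2$. It\^o's formula gives
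\begin{equation}\label{eq:ito}
d\,u_t(X_t)=-\beta^{-1}d\nu_t(g)+(\partial_tu_t)(X_t)\,dt+d\cM_t,
\end{equation}
where $\cM$ is a martingale. This is the form in which we use the change of time of \cite{BB16}.

The next lemma is the key estimate. It shows that $\partial_tu_t$ obeys the same bound as $u_t$, multiplied by $\eta_t$, and that this bound requires a Poincar\'e inequality only where the source lives. The first step of the proof is a version of the classical passage from a Poincar\'e inequality to exponential integrability \cite{AS}.

\begin{lemma}\label{lem:poisson}
Let $c>0$ be smooth on $\T^d$, and put $\cE(f,\psi)=\int c\,\nabla f\cdot\nabla\psi$ and $\cE(\psi)=\cE(\psi,\psi)$. Let $\sigma$ be a probability density and let $r>0$. Assume that
\[
|\nabla\log c|\le2N,\qquad\log\|\sigma\|_\infty\lesssim1,\qquad\sigma\le rc,\qquad\Var_\sigma\psi\le r\,\cE(\psi)\ \text{ for all }\psi .
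\]
Let $|g|\le1$ with $g\sigma$ smooth, and let $w$ be smooth with $|w|\le\eta$ and $|\nabla w|\le2N\eta$. Suppose that
\[
-\dv(c\nabla u)=g\sigma,\qquad-\dv(c\nabla v)=\dv(wc\nabla u)
\]
in one of the following two settings:
\begin{enumerate}
\item[\rm(a)] on $\T^d$, with $\int u\,dx=\int v\,dx=0$;
\item[\rm(b)] in a smooth open set $D\supset\operatorname{supp}\sigma$, with $u=v=0$ outside $D$, $g=1$, $\sigma(u)\le r$, and $N$ large enough in terms of $D$.
\end{enumerate}
Then $\|u\|_\infty+\|\nabla u\|_\infty\lesssim r$ and $\|v\|_\infty+\|\nabla v\|_\infty\lesssim\eta r$.
\end{lemma}

\begin{proof}
For $0<s\le1$ we have
\[
\|\nabla f\|_\infty\le C_0\bigl(s^{-1}\osc f+s\|\Delta f\|_\infty\bigr).
\]
In case (a) this follows from $f=e^{s^2\Delta}f-\int_0^{s^2}e^{t\Delta}\Delta f\,dt$, with $C_0$ absolute. In case (b), for $f$ vanishing on $\partial D$, it follows from the interior and boundary $W^{2,p}$ estimates at scale $s$ \cite[Theorems 9.11 and 9.13]{GT}, with $C_0=C_0(D)$. Taking $s$ small to absorb the term $\nabla\log c\cdot\nabla f$, we get
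\begin{equation}\label{eq:grad}
\|\nabla f\|_\infty\lesssim\osc f+\|c^{-1}\dv(c\nabla f)\|_\infty .
\end{equation}

\emph{Step 1.} Let $\lambda>0$, and let $f$ satisfy
\begin{equation}\label{eq:crit}
\|\nabla f\|_\infty\lesssim\osc f+\lambda^{-1},\qquad\cE(e^{\lambda f/2})\le\frac{\sigma(e^{\lambda f})}{16r}.
\end{equation}
We claim that, with $\med f$ a median under $\sigma$,
\begin{equation}\label{eq:sup}
\max f-\med f\le\tfrac14\osc f+N^C/\lambda .
\end{equation}
We may assume $\med f=0$. Then $\psi=e^{\lambda f/2}$ has median $1$, and its standard deviation is at most $\frac14\|\psi\|_{L^2(\sigma)}$. The mean and the median differ by at most one standard deviation, so $\|\psi\|_{L^2(\sigma)}\le1+\frac12\|\psi\|_{L^2(\sigma)}$. Hence $\sigma(\psi^2)\le4$ and $\cE(\psi)\le1/(4r)$.

Since $\sigma\ge1$ somewhere, $c\ge e^{-2N\sqrt d}/r$ everywhere. The Poincar\'e inequality for Lebesgue measure and the bound on $\|\sigma\|_\infty$ then give $\int e^{\lambda f}dx\le e^{N^C}$. On a cube of side $N^{-C}$ around a maximum point, $f\ge\max f-\frac14(\osc f+\lambda^{-1})$. This cube has volume $N^{-Cd}$ and $d\le N$, so \eqref{eq:sup} follows.

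\emph{Step 2: the bound on $u$.} Take $\lambda=1/(4r)$. The first condition in \eqref{eq:crit} follows from \eqref{eq:grad} and $\sigma\le rc$. In case (a),
\[
\cE(e^{\lambda u/2})=\tfrac\lambda4\,\cE(u,e^{\lambda u})=\tfrac\lambda4\,\sigma(ge^{\lambda u})\le\frac{\sigma(e^{\lambda u})}{16r},
\]
and the same holds for $-u$. Adding the two instances of \eqref{eq:sup} gives $\osc u\lesssim r$. In case (b) we have $u\ge0$ and $\med u\le2r$, and we test the equation with $e^{\lambda u}-1$ instead. In both cases $\|u\|_\infty+\|\nabla u\|_\infty\le r_1$, for some $r_1$ with $r\le r_1\lesssim r$.

\emph{Step 3: the bound on $v$.} Take $\lambda=1/(4\eta r_1)$. We have $c^{-1}\dv(c\nabla v)=wg\sigma/c-\nabla w\cdot\nabla u$, so the first condition in \eqref{eq:crit} holds. Let $\psi=e^{\pm\lambda v/2}$ and $I=\int c\,\psi^2|\nabla u|^2$. Testing the equation for $v$ with $\psi^2-1$ and using Cauchy--Schwarz, we get
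\[
\cE(\psi)=\tfrac{\lambda^2}4\int c\,\psi^2|\nabla v|^2\le\tfrac14\lambda^2\eta^2I=\frac{I}{64r_1^2}.
\]
Testing the equation for $u$ with $u\psi^2$ gives the Caccioppoli inequality
\[
I=\sigma(gu\psi^2)-2\int c\,u\psi\,\nabla u\cdot\nabla\psi\le r_1\sigma(\psi^2)+\tfrac12I+2r_1^2\,\cE(\psi).
\]
Together these yield $\cE(\psi)\le\sigma(\psi^2)/(30r_1)$. So \eqref{eq:sup} applies to $v$ and $-v$, and $\osc v\lesssim\eta r$. The gradient bound follows from \eqref{eq:grad}.
\end{proof}

\subsection{Local equilibrium}

We deduce a Bernstein inequality whose constants are local.

\begin{proposition}\label{prop:local}
Let $S=\T^d$, or $S=\xi^{-1}(Q)$ for a box $Q$ with sides at least $N^{-2}$. Let $R\ge1$ be a Poincar\'e constant of $\mu(\cdot\,|\,S)$. Let $g$ be a Borel function vanishing outside $S$, with $|g|\le1$ and $\mu(g)=0$. Let $s$ be a stopping time and $\gamma\ge1$. With probability at least $1-N^Ce^{-\gamma}$, for all $t\in[s,T]$,
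\[
|\nu_{s,t}(g)|\lesssim\gamma\Bigl(R\,\omega_{s,t}+\sqrt{R\,\omega_{s,t}\,\nu_{s,t}(|g|)}\Bigr),\qquad\text{where }\ \omega_{s,t}=\sup_{t'\in[s,t]}\ \sup_Se^{-\beta A_{t'}} .
\]
\end{proposition}

\begin{proof}
The drift is bounded, so $X_t$ has a density for $t>0$. By approximation almost everywhere, we may therefore assume that $g$ is smooth with support in the interior of $S$.

Fix $\omega>0$, and stop the process when $\omega_{s,t}$ exceeds $\omega$. Until then, Lemma~\ref{lem:poisson}(a) applies with
\[
\sigma=\mu(\cdot\,|\,S),\qquad c=e^{\beta A_t}\mu/\mu(S),\qquad r=R\omega,\qquad w=\beta\partial_tA_t,\qquad v=\partial_tu_t .
\]
With Lemma~\ref{lem:budget}, it gives $\|u_t\|_\infty\le r_1\lesssim r$ and $\int\|\partial_tu_t\|_\infty dt\lesssim r$. Starting $\cM$ from $0$ at time $s$, we obtain from \eqref{eq:ito} that $|\nu_{s,t}(g)|\lesssim r+|\cM_t|$. It\^o's formula for $u_t(X_t)^2$ gives
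\[
\langle\cM\rangle_t\le N^C\bigl(r^2+r\,\nu_{s,t}(|g|)\bigr)-2\int_s^tu\,d\cM .
\]
For a continuous martingale $\cM'$ started from $0$ and $\lambda>0$, the inequality $\cM'\le\frac\lambda2\langle\cM'\rangle+\gamma/\lambda$ holds at all times with probability at least $1-e^{-\gamma}$. Apply this to $-2\int u\,d\cM$ with $\lambda=1/(4r_1^2)$. We get
\[
\langle\cM\rangle_t\lesssim\gamma\bigl(r^2+r\,\nu_{s,t}(|g|)\bigr).
\]
Next apply it to $\pm\cM$, for all $\lambda=2^{-p}/r$ with $1\le2^p\le2\sqrt{1+T}$. Since $\nu_{s,t}(|g|)\le rT$, the best $p$ gives $|\cM_t|\lesssim\gamma\,(r^2+r\,\nu_{s,t}(|g|))^{1/2}$. We conclude by a union bound over the powers of two $\omega$ in $[e^{-N\sqrt m},N^C]$.
\end{proof}

The proposition will be used $\lesssim1$ times. Taking $\gamma$ to be a large multiple of $N$, all these applications hold on one event of probability at least $1-\delta$. We work on that event. Note that $\omega_{s,t}\lesssim1$ and $\omega_{s,t}\le\sup_S\rho_t/Z_s$.

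Cut $\T^m$ into closed cubic \emph{cells} of side $\ell=N^{-2}$. Two cells are adjacent if they share a face. A \emph{chain} is a sequence of distinct cells, each adjacent to the next. Any two cells which meet a connected set are linked by a chain of cells which meet it. We identify a cell $i$ with its preimage under $\xi$, and write
\[
\mu_i=\mu(i),\qquad\rho_t(i)=\max_{z\in i}\rho_t(z),\qquad f_{s,t}(i)=\nu_{s,t}(i)/\mu_i .
\]

Let $i,j$ be adjacent. Then $|\log(\mu_j/\mu_i)|\le\beta L\ell$, and $\rho_t$ varies by a bounded factor on $i\cup j$. The measure $\mu(\cdot\,|\,i\cup j)$ is a bounded perturbation of the product of a uniform measure with some $\mu(\cdot\,|\,\xi=z)$. So its Poincar\'e constant is $\lesssim R_\perp$, and the same holds for a single cell. Apply Proposition~\ref{prop:local} to a multiple of $\one_i/\mu_i-\one_j/\mu_j$. With $f=f_{s,t}$ and $q=R_\perp\rho_t(i)/(Z_s\mu_i)$, it gives $|f(i)-f(j)|\lesssim q+\sqrt{q(f(i)+f(j))}$. Dividing by $\sqrt{f(i)}+\sqrt{f(j)}$, we obtain
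\begin{equation}\label{eq:edge}
\Bigl|\sqrt{f_{s,t}(i)}-\sqrt{f_{s,t}(j)}\Bigr|^2\lesssim\frac{R_\perp\,\rho_t(i)}{Z_s\,\mu_i}.
\end{equation}

\subsection{The level of the flood}

To use \eqref{eq:edge}, we must show that the bias does not build barriers of its own, that is, we must bound $\rho_t(i)/\mu_i$. Let $\kappa=N^{C_*}R_\perp$, where $C_*=C_*(m)$ is chosen below, and let $Z_*=\max(n,\kappa)$. Let $s_p$ be the time at which $Z=2^pZ_*$, for $p\ge0$. Only $\lesssim1$ of these times can be smaller than $T$. For $t\ge s_0$, set
\[
M_t(i)=\nu_{s_0,t}(i),\qquad M_t^*(i)=\max_jM_t(j)\,e^{-(\beta L+1)\ell\,\mathrm d(i,j)},
\]
where $\mathrm d$ is the graph distance between cells.

\begin{proposition}\label{prop:chain}
Assume \eqref{eq:loc}. For all $t\in[s_0,T]$ and all $i$,
\begin{equation}\label{eq:max}
M_t^*(i)\le\max(\kappa,M_t(i)).
\end{equation}
Moreover, define the \emph{level} of a chain $i_0,\dots,i_J$ by
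\[
\Theta=\frac{M_t(i_0)}{\mu_{i_0}}+\frac{Z_*}{\min_l\mu_{i_l}} .
\]
Then, for every $s=s_p\le t$,
\begin{equation}\label{eq:chain}
\max_l\frac{\rho_t(i_l)}{\mu_{i_l}}\lesssim\Theta,\qquad\Bigl|\sqrt{f_{s,t}(i_J)}-\sqrt{f_{s,t}(i_0)}\Bigr|^2\lesssim\frac{R_\perp\Theta}{Z_s}.
\end{equation}
\end{proposition}

\begin{proof}
Drop the index $t$, and put $f=f_{s_0,t}$. By \eqref{eq:loc}, $\rho(i)\lesssim Z_*+M^*(i)$. Suppose that $M^*(j)=M(j)\ge\kappa$. For a neighbour $j'$ of $j$, \eqref{eq:edge} gives
\[
\bigl|\sqrt{f(j')}-\sqrt{f(j)}\bigr|^2\lesssim R_\perp\Bigl(\frac1{M(j)}+\frac1{Z_*}\Bigr)f(j)\le2N^{-C_*}f(j).
\]
The implicit constant does not depend on $C_*$. We can therefore fix $C_*$ so that, for all such $j$ and $j'$,
\begin{equation}\label{eq:flat}
\bigl|\log\bigl(f(j')/f(j)\bigr)\bigr|<\ell^m .
\end{equation}

Now suppose that $M^*(i)>\kappa$, and let $j$ attain the maximum defining $M^*(i)$. By the triangle inequality, $M^*(j)=M(j)$. So \eqref{eq:flat} gives $M(j')>e^{-(\beta L+1)\ell}M(j)$ for every neighbour $j'$. If $j\ne i$, a neighbour closer to $i$ contradicts the choice of $j$. This proves \eqref{eq:max}.

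It follows that $\rho(i)\lesssim Z_*+M(i)$, and that \eqref{eq:flat} holds whenever $M(j)\ge\kappa$. Given $l$, let $l'\le l$ be the last index such that $l'=0$ or $M(i_{l'})<\kappa$. A chain has at most $\ell^{-m}$ cells, so $f(i_l)\le e\,f(i_{l'})\le e\,\Theta$. This gives the first bound in \eqref{eq:chain}. The second follows by summing \eqref{eq:edge} along the chain.
\end{proof}

\subsection{End of the proof}

We may assume that $\mu(\ph)=0$. Proposition~\ref{prop:local} with $S=\T^d$ and $s=0$ gives $|\nu_T(\ph)|\lesssim n+R_0+\sqrt{R_0Z_T}$. Dividing by $Z_T\gtrsim T$ proves \eqref{eq:never} when $R_0\le T$. When $R_0>T$, \eqref{eq:never} is trivial.

For \eqref{eq:sqrt}, put $H=\mathsf H(A_\star)$. Consider a block $[s,t]=[s_p,s_{p+1}\wedge T]$, and write $Z=Z_s$ and $f=f_{s,t}$. Let $o$ be a cell containing a minimum of $A_\star$. Every cell $i$ is the start of a chain ending at $o$ on which $\mu_j\gtrsim\mu_ie^{-\beta H}$. The level of this chain is $\lesssim(Z+Z_*e^{\beta H})/\mu_i$. Summing \eqref{eq:chain} over $i$, we get
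\[
\sum_i\mu_i\bigl(\sqrt{f(i)}-\sqrt{f(o)}\bigr)^2\lesssim R_\perp\bigl(1+Z_*e^{\beta H}/Z\bigr).
\]
Since $\bar f=\sum_i\mu_if(i)\le Z$, Cauchy--Schwarz gives
\[
\sum_i\mu_i|f(i)-\bar f|\le\sum_{i,j}\mu_i\mu_j|f(i)-f(j)|\lesssim\sqrt{R_\perp Z}+\sqrt{R_\perp Z_*}\,e^{\beta H/2}.
\]
Within each cell, Proposition~\ref{prop:local} applied to $\frac12\one_i(\ph-\mu(\ph\,|\,i))$ gives
\[
|\nu_{s,t}(\one_i\ph)-f(i)\mu(\one_i\ph)|\lesssim R_\perp+\sqrt{R_\perp Z}.
\]
We sum over the cells and the blocks. The mass accumulated up to time $s_0\wedge T$ is at most $Z_*$, so
\[
|\nu_T(\ph)|\lesssim\sqrt{R_\perp Z_T}+Z_*e^{\beta H/2}.
\]
Since $Z_*\lesssim n+R_\perp$ and $Z_T\gtrsim T$, this proves \eqref{eq:sqrt}. \qed

\section{Proof of Theorem~\ref{th:exit}}\label{sec:exit}

Let $T=e^{0.6\beta H}$ and $\delta=e^{-\beta}$, with $\beta$ large. The Gaussian kernel satisfies $K(z,z)\ge1$ and $|\nabla\log K|=O(\varepsilon^{-2})$. Since $\beta\varepsilon\le1$, it also satisfies $K=O(\varepsilon^{-m}e^{-(\beta L+1)|z-\zeta|_1})$. So Section~\ref{sec:main} applies with $N$ a fixed power of $\beta$, rounded up, and $R_\perp\lesssim1$ by (F3).

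From now on the exponents $C$ may depend on $d$ and $a$, but not on $b$. We choose $b_0$ so large that $N^C/n\to0$ for each of the finitely many exponents which occur. In particular $Z_*=n$, $s_0=0$ and $M_t(i)=\nu_{0,t}(i)$. Also $\rho_t\ge\rho_0=n$. Unless stated otherwise, we work on the event of probability at least $1-\delta$ on which all applications of Proposition~\ref{prop:local} hold.

Let $0$ denote a cell containing $z_0$. By (F1), $\mu_i\asymp\mu_0e^{-\beta F(z)}$ for $z\in i$. Fix $H'\in(0.9H,H)$ such that $\Omega'=\Omega(H')$ contains all local minima of $F$ in $O$. Set
\[
\alpha=(H-H')/3,\qquad D=\xi^{-1}(O),\qquad G=\{x:\ \xi(x)\in\Omega',\ V(x)\le F(\xi(x))+\alpha\}.
\]
A cell is \emph{exterior} if it does not meet $\overline O$. Exterior cells are not visited before $\tau$, and there is one within distance $O(\ell)$ of each point of $\partial O$.

\subsection{The occupation measure before the exit}

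\begin{lemma}\label{lem:shape}
The following holds for $t\le\tau\wedge T$.
\begin{enumerate}
\item[\rm(a)] If the cell $i$ is not contained in $\Omega'$, then $M_t(i)\lesssim1$ and $\rho_t(i)-n\lesssim1$.
\item[\rm(b)] In the setting of Theorem~\ref{th:exit}{\rm(ii)}, $M_t(i)\lesssim1+Z_t\mu_i/\mu_0$ for every $i$.
\item[\rm(c)] $\nu_{0,t}(G^c)\lesssim Z_t/n$ and $\int_0^t\eta_r\one_{\{X_r\notin G\}}\,dr\lesssim1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $i$ is not exterior. Take $z\in i\cap\overline O$, and let $\Sigma$ be the component of $\{F\le F(z)\}$ containing $z$. All cells $j$ meeting $\Sigma$ satisfy $\mu_j\gtrsim\mu_i$. We apply \eqref{eq:chain} with $s=0$ in two cases.
\begin{itemize}
\item If $\Sigma$ meets $\partial O$, there is a chain from an exterior cell to $i$ of level $\lesssim n/\mu_i$. Hence $M_t(i)\lesssim1$.
\item If $z_0\in\Sigma$, there is a chain from $0$ to $i$ of level $\lesssim Z_t/\mu_0+n/\mu_i$. Hence $M_t(i)\lesssim1+Z_t\mu_i/\mu_0$.
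\end{itemize}
If $\Sigma$ does not meet $\partial O$, then by (F2) it contains a local minimum of $F$ in $O$. This proves (b).

For (a), we can choose $z\notin\Omega'$. If $\Sigma$ does not meet $\partial O$, it meets both $\Omega'$ and its complement. Then $F(z)\ge H'$ and $z_0\in\Sigma$, and $Z_t\mu_i/\mu_0\lesssim Te^{-\beta H'}\le1$. So $M_t(i)\lesssim1$ in all cases. By \eqref{eq:loc} and \eqref{eq:max}, $\rho_t(i)-n\lesssim M_t^*(i)\lesssim1$.

For (c), note that $K(z,\zeta)\gtrsim1$ when $z$ and $\zeta$ are in the same cell. With \eqref{eq:max}, this gives $\rho_t(i)\asymp n+M_t(i)\asymp n+M_t^*(i)$. By the definition of $M^*_t$ and \eqref{eq:loc}, it follows that $K(z,\zeta)\rho_t(\zeta)\lesssim\rho_t(z)$. Hence $\eta_t\lesssim1/Z_t$, by \eqref{eq:chi}.

Next we claim that, for every cell,
\begin{equation}\label{eq:offbulk}
\nu_{0,t}(i\setminus G)\lesssim\rho_t(i)/n .
\end{equation}
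If $i\not\subset\Omega'$, this follows from (a). Otherwise $q=\mu(G^c\,|\,i)\lesssim e^{-\alpha\beta}$. Proposition~\ref{prop:local} applied to $\one_i(\one_{G^c}-q)$ then gives $\nu_{0,t}(i\setminus G)\lesssim qM_t(i)+\rho_t(i)/n$, which implies \eqref{eq:offbulk}. Summing over $i$ gives the first bound in (c). For the second, we write
\[
\int_0^t\eta_r\one_{\{X_r\notin G\}}\,dr\lesssim\int_0^t\one_{\{X_r\notin G\}}\frac{dr}{Z_r}\lesssim\sum_i\int_0^t\frac{d\nu_r(i\setminus G)}{\rho_r(i)} .
\]
Split each integral at the $\lesssim1$ doubling times of $\rho_r(i)$. By \eqref{eq:offbulk}, each piece is $\lesssim1/n$.
\end{proof}

We can now prove the upper bound in Theorem~\ref{th:exit}(i). Suppose that $s_{p+1}\le\tau\wedge T$, and put $Z=Z_{s_p}\ge n$. Some cell $i$ receives a mass $\gtrsim Z$ during $[s_p,s_{p+1}]$. By Lemma~\ref{lem:shape}(a) it lies in $\Omega'$, so $\mu_i\lesssim\mu_0$. Since $\Omega(H+1/\beta)$ meets $\partial O$, there is a chain from $i$ to an exterior cell of level $\lesssim(Z+ne^{\beta H})/\mu_i$. Then \eqref{eq:chain} gives $Z\lesssim(Z+ne^{\beta H})/Z$. Therefore
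\[
\tau\wedge T\lesssim Z_{\tau\wedge T}\lesssim\sqrt n\,e^{\beta H/2}.
\]
The right-hand side is exponentially smaller than $T$, so the bound holds for $\tau$.

\subsection{An equation for the survival probability}

We use the solution of a Poisson equation as an approximate indicator of the well, as is done for Markov processes in \cite{ET,RS}. Choose a smooth function $g(z)\ge0$ supported in the cell $0$, with $\mu(g)=1$ and $g\lesssim1/\mu_0$. Set $\sigma=g\mu$ and $c_t=Z_t\mu/\rho_t$, and let $\cE_t$ be the Dirichlet form with weight $c_t$. Define
\[
-\dv(c_t\nabla u_t)=\sigma\ \text{ in }D,\qquad u_t=0\ \text{ outside }D,\qquad U_t=\sigma(u_t),\qquad h_t=u_t/U_t .
\]
Then
\begin{equation}\label{eq:var}
U_t^{-1}=\cE_t(h_t)=\min\{\cE_t(\psi):\ \psi\in H_0^1(D),\ \sigma(\psi)=1\}.
\end{equation}
Taking $\psi=\one_\Omega\min(1,\beta(H-F))$ and using $\rho_t\ge n$, we get
\begin{equation}\label{eq:cap}
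U_t^{-1}\lesssim Z_t\,\mu_0\,e^{-\beta H}/n .
\end{equation}
In particular $\mu_0U_t$ is exponentially large for $t\le T$. Since $\sigma\lesssim c_t/\mu_0$ and $\Var_\sigma\lesssim\cE_t/\mu_0$, Lemma~\ref{lem:poisson}(b) applies with $r=U_t$. The derivative $v=\partial_tu_t$ also satisfies $\cE_t(v)\le\eta_t^2U_t$, and so $|\partial_tU_t|=|\cE_t(u_t,v)|\le\eta_tU_t$. Consequently, on every trajectory, both $\psi=h_t$ and $\psi=\eta_t^{-1}\partial_th_t$ satisfy
\begin{equation}\label{eq:hb}
\|\psi\|_\infty+\|\nabla\psi\|_\infty\lesssim1,\qquad\cE_t(\psi)\le4/U_t .
\end{equation}

\begin{lemma}\label{lem:h}
Let $t\le\tau\wedge T$, and consider a chain of level $\Theta$ ending at a cell containing $x$. Set $\bar h=1$ if the chain starts at $0$, and $\bar h=0$ if it starts at an exterior cell. In either case,
\[
|h_t(x)-\bar h|^{d+2}+|\eta_t^{-1}\partial_th_t(x)|^{d+2}\lesssim\frac{\Theta\mu_0}{n}\,e^{\beta(V(x)-F(\xi(x))-H)} .
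\]
In particular, $h_t-1$ and $\eta_t^{-1}\partial_th_t$ are exponentially small in $\beta$, uniformly on $G$.
\end{lemma}

\begin{proof}
Let $\psi$ be $h_t-\bar h$ or $\eta_t^{-1}\partial_th_t$. Either $\sigma(\psi)=0$ and the chain starts at $0$, or $\psi$ vanishes on the first cell. For consecutive cells $i,j$ of the chain, \eqref{eq:chain}, \eqref{eq:cap} and \eqref{eq:hb} give
\[
\Var_{\mu(\cdot|i\cup j)}\psi\lesssim\frac{\rho_t(i)}{\mu_iZ_t}\,\cE_t(\psi)\lesssim\frac{\Theta\mu_0}{n}\,e^{-\beta H}.
\]
Summing along the chain gives the same bound for $\mu(\psi^2\,|\,i_J)$. By \eqref{eq:hb}, there is a cube in $i_J$ containing $x$, of side $N^{-C}|\psi(x)|\le\ell$, on which $|\psi|\ge|\psi(x)|/2$. The density of $\mu(\cdot\,|\,i_J)$ on this cube is $\gtrsim e^{-\beta(V(x)-F(\xi(x)))}$. This proves the inequality.

For $x\in G$, use a chain of cells meeting $\Omega'$ and starting at $0$. Its level is $\lesssim ne^{\beta H'}/\mu_0$, so the right-hand side is $\lesssim e^{-2\alpha\beta}$.
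\end{proof}

The cumulative exit rate is
\begin{equation}\label{eq:Gamma}
\Gamma_t=\int_0^t\frac{d\nu_r(g)}{\beta U_r}\lesssim\frac{Z_t^2\,e^{-\beta H}}{n},
\end{equation}
where the bound follows from \eqref{eq:cap} and holds on every trajectory. Let $\oZ\asymp\sqrt n\,e^{\beta H/2}$ be deterministic, and put $\tau_\gamma=\tau\wedge\inf\{t:Z_t\ge\gamma\oZ\}$. For fixed $\gamma_0>0$ and large $\beta$, Lemma~\ref{lem:budget} gives $\tau_{\gamma_0}<T$.

\begin{proposition}\label{prop:surv}
For every $\gamma_0>0$,
\[
\int_0^{\gamma_0}\Bigl|\P(Z_\tau>\gamma\oZ)+\E\,\Gamma_{\tau_\gamma}-1\Bigr|\,d\gamma\underset{\beta\to\infty}{\longrightarrow}0 .
\]
\end{proposition}

\begin{proof}
It\^o's formula gives
\[
\E\,h_{\tau_\gamma}(X_{\tau_\gamma})+\E\,\Gamma_{\tau_\gamma}=h_0(x_0)+\E\int_0^{\tau_\gamma}(\partial_th_t)(X_t)\,dt .
\]
By \eqref{eq:hb}, \eqref{eq:Gamma} and Lemma~\ref{lem:budget}, all the random variables here are $\lesssim1$ on every trajectory. So the exceptional event contributes $o(1)$.

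By Lemma~\ref{lem:h}, $h_0(x_0)\to1$. In the last integral, the times at which $X_t\in G$ contribute an exponentially small amount, by Lemmas~\ref{lem:h} and~\ref{lem:budget}. The other times contribute $\lesssim1/n$, by Lemma~\ref{lem:shape}(c).

It remains to compare $h_{\tau_\gamma}(X_{\tau_\gamma})$ with $\one_{\{Z_\tau>\gamma\oZ\}}$. Both vanish if $Z_\tau\le\gamma\oZ$, and they are exponentially close if $X_{\tau_\gamma}\in G$. The remaining $\gamma\le\gamma_0$ form a set of Lebesgue measure $\nu_{0,\tau_{\gamma_0}}(G^c)/\oZ\lesssim1/n$.
\end{proof}

Take $\oZ=N^{-C}\sqrt n\,e^{\beta H/2}$, with $C$ so large that $\Gamma_{\tau_2}\to0$ uniformly, by \eqref{eq:Gamma}. Proposition~\ref{prop:surv} and monotonicity in $\gamma$ give $\P(Z_\tau>\oZ)\to1$. Since $\tau\gtrsim Z_\tau-n$, this completes the proof of Theorem~\ref{th:exit}(i).

\subsection{The Rayleigh law}

We now assume the hypotheses of (ii), take $\oZ=\sqrt{n/k_\beta}$, and fix $\gamma_0$. All estimates below are uniform for $t\le\tau_{\gamma_0}$. We write $\mu_\Omega=\mu(\xi^{-1}(\Omega))\asymp\mu_0$.

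\medskip\noindent\emph{Step 1: the conductance.} We claim that
\begin{equation}\label{eq:sharp}
U_t^{-1}=(1+o(1))\,\beta k_\beta\,\mu_\Omega\,Z_t/n .
\end{equation}
Given Lemmas~\ref{lem:shape} and~\ref{lem:h}, this is the capacity computation of \cite{BEGK}. Take orthonormal coordinates $(x_1,x')$ centred at $x_*$, with $x_1$ along the unstable direction and $\widehat\Omega$ on the side $x_1<0$. Put $\varrho=\beta^{-2/5}$ and
\[
I_\beta=\frac{\beta\lambda_*}{2\pi}\,\frac{(2\pi/\beta)^{d/2}\,e^{-\beta H}}{|\det\nabla^2V(x_*)|^{1/2}} .
\]
By Laplace's method, $I_\beta=(1+o(1))\,\beta k_\beta\int_{\xi^{-1}(\Omega)}e^{-\beta V}$.

For the upper bound, remove from $\{V<H+\lambda_*\varrho^2/4\}$ the neck formed by its points near $x_*$ with $|x_1|\le\varrho$. By (F4), the remaining component containing $x_0$ lies in $D$, and it touches the neck only along $x_1=-\varrho$. Define $\psi$ to be $1$ on this component, $0$ on the others, and
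\[
\psi(x)=\int_{x_1}^{\varrho}e^{-\beta\lambda_*s^2/2}ds\Big/\int_{-\varrho}^{\varrho}e^{-\beta\lambda_*s^2/2}ds
\]
on the neck. Multiply it by a piecewise linear function of $V$ which decreases from $1$ to $0$ between the levels $H+\lambda_*\varrho^2/8$ and $H+\lambda_*\varrho^2/4$. On the neck, $V$ differs from its second order expansion by $O(\varrho^3)=o(1/\beta)$. The cutoff contributes $o(I_\beta)$ to the energy, since $\beta\varrho^2=\beta^{1/5}$. Thus $\int|\nabla\psi|^2e^{-\beta V}\le(1+o(1))I_\beta$ and $\sigma(\psi)\to1$. We conclude by \eqref{eq:var} and $\rho_t\ge n$.

For the lower bound, fix a small $\varrho_0>0$ and consider the cylinder $\{|x_1|\le\varrho_0,\ |x'|\le\varrho\}$. It lies in $D$, and $F>H'$ on it by (F4). So $\rho_t=(1+o(1))n$ there, by Lemma~\ref{lem:shape}(a). On its two end faces, $V-H$ is at most a negative constant.

Let $x$ be a point of an end face, and let $\Sigma$ be the component of $\{F\le F(\xi(x))\}$ containing $\xi(x)$. By (F2), $\Sigma$ contains $z_0$ if $x_1=-\varrho_0$, and meets $\partial O$ if $x_1=\varrho_0$. In both cases the corresponding chain has level $\lesssim ne^{\beta F(\xi(x))}/\mu_0$. Lemma~\ref{lem:h} shows that $h_t\to1$ on the first face and $h_t\to0$ on the second. Cauchy--Schwarz in the variable $x_1$ gives
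\[
\int_{\rm cylinder}|\nabla h_t|^2e^{-\beta V}\ge(1+o(1))\int_{|x'|\le\varrho}\Bigl(\int_{-\varrho_0}^{\varrho_0}e^{\beta V}dx_1\Bigr)^{-1}dx'=(1+o(1))I_\beta .
\]
This proves \eqref{eq:sharp}.

\medskip\noindent\emph{Step 2: equilibrium in the well.} Let $s$ be the time $s_p$ for which $\oZ e^{-\alpha\beta}\le Z_s<2\oZ e^{-\alpha\beta}$, and let $t\ge s$. Every cell $i$ meeting $\Omega'$ is reached from $0$ by a chain of level $\Theta\lesssim ne^{\beta H'}/\mu_0\asymp\oZ^2e^{-3\alpha\beta}/\mu_0$. Since $f_{s,t}(0)\lesssim\oZ/\mu_0$, \eqref{eq:chain} gives
\[
|f_{s,t}(i)-f_{s,t}(0)|\lesssim\oZ e^{-\alpha\beta}/\mu_0 .
\]
These cells have total $\mu$-measure $\mu_\Omega(1+O(N^Ce^{-\beta H'}))$, and the other cells have $\nu_{s,t}$-mass $\lesssim1$. Since $\sum_i\mu_if_{s,t}(i)=Z_t-Z_s$, we obtain
\begin{equation}\label{eq:equil}
\mu_\Omega\,f_{s,t}(i)=Z_t+O(N^C\oZ e^{-\alpha\beta})\qquad\text{for all cells $i$ meeting }\Omega' .
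\end{equation}

Proposition~\ref{prop:local}, applied to a multiple of $g-\one_0/\mu_0$, gives $|\nu_{s,t}(g)-f_{s,t}(0)|\lesssim\oZ^{1/2}/\mu_0$. Also $\nu_{0,s}(g)\lesssim Z_s/\mu_0$. Hence $\mu_\Omega\,\nu_{0,t}(g)=Z_t+o(\oZ)$ for all $t\le\tau_{\gamma_0}$. We insert this and \eqref{eq:sharp} in the definition of $\Gamma$, and integrate by parts:
\[
\Gamma_t=\tfrac12\,(Z_t/\oZ)^2+o(1).
\]
Let $S_\beta(\gamma)=\P(Z_\tau>\gamma\oZ)$. Then $\E\,\Gamma_{\tau_\gamma}=\int_0^\gamma\gamma'S_\beta(\gamma')\,d\gamma'+o(1)$. By Helly's theorem, every sequence $\beta\to\infty$ has a subsequence along which $S_\beta$ converges pointwise. By Proposition~\ref{prop:surv}, any limit $S$ satisfies
\[
S(\gamma)+\int_0^\gamma\gamma'S(\gamma')\,d\gamma'=1\qquad\text{for almost every }\gamma .
\]
Since $S$ is monotone, $S(\gamma)=e^{-\gamma^2/2}$ for all $\gamma$. So $Z_\tau/\oZ$ converges in distribution to the Rayleigh law.

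\medskip\noindent\emph{Step 3: back to the original clock.} It remains to show that
\begin{equation}\label{eq:clock}
t=\Lambda Z_t+o(\oZ)\qquad\text{for }t\le\tau_{\gamma_0}.
\end{equation}
Let $s'$ be the time at which $Z=\oZ e^{-\alpha\beta/2}$. By Lemma~\ref{lem:budget}, $s'=o(\oZ)$, so we may assume $t\ge s'$. Let $\pi=e^{-\beta A_\star}/\mu_\Omega$, and let $\pi_i$ be its average over the cell $i$. For $r\in[s',t]$ and $i$ meeting $\Omega'$, \eqref{eq:equil} and Lemma~\ref{lem:shape}(b), applied at time $s$, give
\[
M_r(i)=(1+o(1))\,\ell^m\pi_iZ_r+O(N^C).
\]
The other cells have $M_r(i)\lesssim1$. The functions $K(z,\cdot)$ and $\pi$ vary by a factor $1+o(1)$ on a cell. Moreover $\log\pi$ is $\beta L$-Lipschitz, and $\beta\varepsilon\to0$. Hence, on every cell $i$ meeting $\Omega(0.7H)$,
\[
\rho_r=(1+o(1))\,(n+Z_r\pi_i).
\]

Now use $dr=Z_r\,dZ_r/\rho_r(\xi(X_r))$. A cell which does not meet $\Omega(0.7H)$ has $M_t(i)\lesssim1$, by Lemma~\ref{lem:shape}(a) and (b). The time spent in such cells is therefore $\lesssim\oZ/n$. Summing over the other cells, we obtain
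\begin{align*}
t&=(1+o(1))\sum_i\int_{s'}^t\frac{Z_r\,dM_r(i)}{n+Z_r\pi_i}+o(\oZ)\\
&=(1+o(1))\int_{Z_{s'}}^{Z_t}\sum_i\ell^m\frac{Z\pi_i}{n+Z\pi_i}\,dZ+o(\oZ).
\end{align*}
The second equality follows from \eqref{eq:equil} by integration by parts, since $Z\pi_i/(n+Z\pi_i)$ is monotone in $Z$ and bounded by $1$. For $Z=\gamma\oZ$ with $\gamma>0$ fixed, and for $z\in i$, we have
\[
Z\pi_i/n=e^{\beta(H/2-F(z))+o(\beta)} .
\]
The set $\{F=H/2\}$ is null by (F2), so the inner sum tends to $\Lambda$. Dominated convergence gives \eqref{eq:clock}.

Since $Z_\tau/\oZ$ is tight and $\gamma_0$ is arbitrary, $(\tau-\Lambda Z_\tau)/\oZ\to0$ in probability. This proves Theorem~\ref{th:exit}(ii). \qed

\subsection{Proof of Corollary~\ref{cor}}

For $\gamma>H_\star/2$, apply \eqref{eq:sqrt} together with (F1) and (F3).

Let $0<\gamma<H_\star/2$. The critical depth is attained at a local minimum $z_0$ of $F$, and we normalize $F(z_0)=0$. Then $F\ge0$ on $\Omega(H_\star)$, and this set does not contain the global minimum of $F$. Choose $E\in(2\gamma,H_\star)$ such that $\Omega(E)$ contains all local minima of $F$ in $\Omega(H_\star)$. Choose a smooth open set $O$ with $\Omega(E)\subset O$ and $\overline O\subset\Omega(H_\star)$. This defines a well of depth at least $E$, so $\P(\tau>t)\to1$ by Theorem~\ref{th:exit}(i). On the event $\{\tau>t\}$, the set $D=\xi^{-1}(O)$ satisfies $\omu_t(D^c)\le n/Z_t\lesssim n/t$, which is exponentially small. On the other hand $\mu_\beta(D)\to0$, because $\overline D$ does not contain the global minimum of $V$. \qed

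\end{document}
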